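\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\U}{\bm{U}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\A}{\bm{A}}
\newcommand{\M}{\bm{M}}
\newcommand{\bH}{\bm{H}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bq}{\bm{q}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{The Exact Convergence Rate of\\ Robust On-line Matrix Completion on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
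We determine how fast the robust online matrix completion algorithm of Chouvardas, Abdullah, Claude and Draief converges. Its known guarantee, that the gradient of the cost tends to zero, has no rate and supposes independent data, bounded iterates, uniformly strongly convex surrogates and a unique lasso solution. We prove the same conclusion, with a rate, for every bounded hidden Markov stream and with no hypothesis on the iterates. We then find the exact order when the graph is connected and the data take finitely many values and satisfy a spanning condition. Almost surely, unless the run is identically zero, the cost at time $t$ exceeds its limit by $\Theta(1/\log t)$, and the smallest gradient between times $\sqrt T$ and $T$ has norm $\Theta((\log T)^{-3/2})$. These orders hold for each such instance, and not only in the worst case.
\end{abstract}

\section{INTRODUCTION}
Ratings, link loads and sensor readings often arrive one vector at a time, with some entries absent and others grossly wrong. Two kinds of structure help to repair them. The vectors lie near a subspace of small dimension, and their coordinates sit on a graph whose neighboring nodes take similar values. Chouvardas et al.~\cite{CACD} exploit both with bounded memory. Their algorithm encodes each new vector in the current basis, estimates its outliers, and refits the basis by least squares, keeping all earlier codes frozen.

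Because old codes are never revised, the basis minimizes only a surrogate of the true cost. Theorem~1 of \cite{CACD} asserts that the gradient of the true cost nevertheless tends to zero. It says nothing about speed, and most of its hypotheses concern the output of the algorithm. In this paper we ask what can be proved from the input alone, and how many samples it takes.

\subsection{RELATED WORK}
Matrix completion on graphs was introduced, in batch form, in \cite{KBBV}. The proof in \cite{CACD} adapts that of Mardani et al.~\cite{MMG13}, which rests on Mairal et al.~\cite{MBPS}. The same scheme is used for online robust PCA \cite{FXY} and for imputation \cite{MMG15}. These results are asymptotic and assume strongly convex surrogates. Lyu et al.~\cite{LNB} treat Markovian data, and Lyu~\cite{Lyu} obtains rates, which are polynomial for suitable averaging weights. Both works use a compact parameter set, and \cite{Lyu} needs either strong convexity or an additional regularization of the update. The recent consistency theorem of Tran et al.~\cite{Tran} also assumes that the iterates stay in a compact set. As we shall see, neither compactness nor strong convexity is available here. Recovery guarantees such as \cite{NV} concern different algorithms and generative models.

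\subsection{OUR CONTRIBUTION}
Theorem~\ref{thm:conv} gives the conclusion of \cite[Theorem 1]{CACD} for any graph and any bounded hidden Markov stream, with best-iterate rate $o((\log T)^{-3/4})$. It also shows that the strong convexity assumed in \cite{CACD} fails almost surely. Theorem~\ref{thm:rate} and Corollary~\ref{cor} are our main results. They give matching upper and lower bounds: order $1/\log t$ for the cost and $(\log t)^{-3/2}$ for the gradient. The bounds on the cost and the lower bound on the gradient hold at every late step. The matching upper bound on the gradient is proved in mean square over logarithmic time, not at every step. We do not claim that the limit is a global minimum.

Several tools are borrowed. The comparison of surrogate and true cost is from \cite{MBPS}. The expected loss serves as a Lyapunov function in online EM \cite{CM}, square summability of the steps is classical for recursive least squares \cite{GS}, and Markovian noise is handled with the Poisson equation \cite{BMP}. Lemma~\ref{lem:loj} is a matrix variant of the Bochnak--\L ojasiewicz inequality and its versions at infinity (see \cite{DKP,Gr}). Deriving rates from such inequalities is standard \cite{AB}.

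\emph{Notation:} Vectors and matrices are bold. We write $\Vert\cdot\Vert$ for the Euclidean or operator norm, $\Vert\cdot\Vert_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\U^+$ for the pseudoinverse. An $mk\times mk$ matrix $\bH$ acts on $\Real^{m\times k}$ through vectorization, and $\Vert\X\Vert_{\bH}^2=\langle\X,\bH\X\rangle$. The integral of $f$ against a measure $\pi$ is $\pi f$. Positive constants $c,C$ depend only on the dimensions, the graph, $\lambda_1,\lambda_2,\lambda_3$ and the law of the stream. Positive constants $\kappa,K$, and those implicit in $O(\cdot)$ and $\asymp$, may also depend on the run. Constants may change from line to line, and $a_t\asymp b_t$ means $\kappa b_t\le a_t\le Kb_t$ for all large $t$.

\section{ROBUST MATRIX COMPLETION ON GRAPHS}
Let $\bm L$ be the Laplacian of a weighted graph on $m$ nodes. A sample is a pair $\xi=(\Om,\bx)$, where the mask $\Om$ is a diagonal $0/1$ matrix and $\bx=\Om\bx\in\Real^m$ holds the observed entries. Fix $\lambda_1>0$, $\lambda_2\ge0$ and $\lambda_3\in(0,\infty]$. The loss of a basis $\U\in\Real^{m\times k}$, a code $\br$ and an outlier vector $\bs$ is
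\[
g(\U,\br,\bs;\xi)=\tfrac12\Vert\Om(\bx-\U\br-\bs)\Vert^2+\tfrac{\lambda_1}2\Vert\br\Vert^2+\tfrac{\lambda_2}2\br^T\U^T\bm L\U\br+\lambda_3\Vert\bs\Vert_1 .
\]
The value $\lambda_3=\infty$ forces $\bs=\bm0$. Put $\M=\Om+\lambda_2\bm L$ and $g(\U;\xi)=\min_{\br,\bs}g(\U,\br,\bs;\xi)$. The cost after $t$ samples is
\[
C_t(\U)=G_t(\U)+\frac{\lambda_1}{2t}\Vert\U\Vert_F^2,\qquad G_t(\U)=\frac1t\sum_{\tau=1}^tg(\U;\xi_\tau).
\]

\subsection{THE ONLINE ALGORITHM}
Fix any $\U_0$. At time $t\ge1$, let $(\br_t,\bs_t)$ minimize $g(\U_{t-1},\cdot,\cdot;\xi_t)$, put $h_t(\U)=g(\U,\br_t,\bs_t;\xi_t)$, and let $\U_t$ minimize
\[
F_t(\U)=\frac\mu2\Vert\U-\bar\U\Vert_F^2+\sum_{\tau=1}^th_\tau(\U).
\]
This is a quadratic function with Hessian
\[
\bH_t=\mu\bm I_{mk}+\sum_{\tau=1}^t\br_\tau\br_\tau^T\otimes\M_\tau .
\]
The surrogate cost is $\widehat C_t=F_t/t$, and we write $V_t=F_t(\U_t)$.

The \emph{plain start} $\mu=\lambda_1$, $\bar\U=\bm O$ is Algorithm~2 of \cite{CACD}, or Algorithm~1 there if $\lambda_3=\infty$.\footnote{We follow the normal equation of \cite{CACD}, whose vectorized form there drops a factor $\lambda_2$. We normalize $\lambda_3$ as in the convergence section of that paper.} In exact arithmetic it keeps all $\U_t$, $t\ge1$, at rank at most one (see the proof of Corollary~\ref{cor}). We therefore also treat the \emph{anchored start} $\mu\ge\lambda_1$, $\bar\U=\U_0$, which changes only the initial values of the stored sums. Both theorems apply to both starts.

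\section{CONVERGENCE}
In this section we make a single assumption.
\begin{itemize}
\item \textbf{B1:} There is an irreducible Markov chain $(\theta_t)$ on a finite set such that, given the chain, the $\xi_t$ are independent with laws $\pi_{\theta_t}$. Under each of these laws $\Vert\bx\Vert\le B$.
\end{itemize}
A chain with one state gives the bounded i.i.d.\ samples of \cite{CACD}. Periodic chains are allowed, so cyclic passes over a data set are covered, and the mask may depend on the data. Let $\pi$ be the mixture of the $\pi_i$ under the stationary distribution, and let $G(\U)=\pi g(\U;\cdot)$.

\begin{thm}\label{thm:conv}
Under B1 the following hold almost surely.

(i) $C_t(\U_t)$, $\widehat C_t(\U_t)$ and $G(\U_t)$ have a common limit $G_\infty$, and $\nabla C_t(\U_t)\to\bm O$.

(ii) $\sum_t t^{-1}\Vert\nabla C_t(\U_t)\Vert_F^{4/3}<\infty$. Hence $\min_{\sqrt T\le t\le T}\Vert\nabla C_t(\U_t)\Vert_F=o((\log T)^{-3/4})$.

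(iii) $\nabla^2\widehat C_t=\bH_t/t\to\bm O$.
\end{thm}
By (i), recomputing all the frozen codes would asymptotically gain nothing. Part (iii) contradicts assumption A3 of \cite{CACD}, namely $\nabla^2\widehat C_t\succeq\epsilon\bm I$. The usual estimate $\U_{t+1}-\U_t=O(1/t)$ relies on that assumption, so a different argument is needed. We begin with bounds that are uniform over all $\U$.

For any pair $(\br',\bs')$, call $\bz'=\Om(\bx-\bs')-\M\U\br'$ its \emph{residual}. Let
\[
\phi_\xi(\by)=\min_{\bs}\big\{\tfrac12\Vert\Om(\bx-\by-\bs)\Vert^2+\lambda_3\Vert\bs\Vert_1\big\}+\tfrac{\lambda_2}2\by^T\bm L\by .
\]
This is a sum of Huber functions and a quadratic, so it is convex and $C^1$. If $\bs'$ is optimal for $\br'$, then $\bz'=-\nabla\phi_\xi(\U\br')$.

\begin{lem}\label{lem:reg}
The following hold uniformly in $\U\in\Real^{m\times k}$ and in $\xi$ with $\Vert\bx\Vert\le B$.

(i) The minimizer $(\br,\bs)$ of $g(\U,\cdot,\cdot;\xi)$ is unique. It is bounded, as are its residual $\bz$ and $g(\U;\xi)$. Moreover $\U^T\bz=\lambda_1\br$, and for all $(\br',\bs')$,
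\begin{equation}\label{eq:growth}
g(\U,\br',\bs';\xi)-g(\U;\xi)\ge c\big(\Vert\br'-\br\Vert^2+\Vert\bz'-\bz\Vert^2\big).
\end{equation}

(ii) The gradient $\nabla g(\U;\xi)=-\bz\br^T$ is bounded and Lipschitz in $\U$.

(iii) For each mask, $g(\U;\xi)$, $\br$ and $\bz$ are $\frac12$-H\"older in $\bx$.
\end{lem}

\emph{Proof of Lemma \ref{lem:reg}.}
(i) Put $\bw=(\Om(\bx-\U\br-\bs),\,-\sqrt{\lambda_2}\bm L^{1/2}\U\br)\in\Real^{2m}$ and $\bm D=[\Om,\ \sqrt{\lambda_2}\bm L^{1/2}]$. Then $\bz=\bm D\bw$ and $\bm D\bm D^T=\M$, and the loss is $\frac12\Vert\bw\Vert^2+\frac{\lambda_1}2\Vert\br\Vert^2+\lambda_3\Vert\bs\Vert_1$. It is convex and coercive. Its minimum is at most $B^2/2$, which gives the bounds and $\Vert\bw\Vert\le B$. Expand the two squares at a minimizer and use first-order optimality. This bounds the left side of \eqref{eq:growth} below by $\frac12\Vert\bw'-\bw\Vert^2+\frac{\lambda_1}2\Vert\br'-\br\Vert^2$, and proves \eqref{eq:growth}. It also shows that $\br$ and $\Om\bs$ are unique, and $\bs=\Om\bs$ at any minimizer. Stationarity in $\br$ reads $\U^T\bz=\lambda_1\br$.

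(ii) Keeping $(\br,\bs)$ fixed gives $g(\U+\X;\xi)\le g(\U;\xi)-\bz^T\X\br+C\Vert\X\Vert_F^2$. Conversely, $\phi_\xi(\by')\ge\phi_\xi(\U\br)-\bz^T(\by'-\U\br)$. Take $\by'=(\U+\X)\br'$, add $\frac{\lambda_1}2\Vert\br'\Vert^2$ and minimize over $\br'$ to get
\[
g(\U+\X;\xi)\ge g(\U;\xi)-\bz^T\X\br-\Vert\X^T\bz\Vert^2/(2\lambda_1).
\]
So the gradient is as stated, with Taylor remainder at most $C\Vert\X\Vert_F^2$ in absolute value. Apply this to the increments $\X$ and $\X+\X'$ at $\U$, and to $\X'$ at $\U+\X$. We obtain $\langle\nabla g(\U+\X;\xi)-\nabla g(\U;\xi),\X'\rangle\le C(\Vert\X\Vert_F^2+\Vert\X'\Vert_F^2)$. Now maximize over $\Vert\X'\Vert_F=\Vert\X\Vert_F$.

(iii) Exchanging $\bx$ and $\tilde\bx$ changes the loss of either optimal pair by at most $C\Vert\bx-\tilde\bx\Vert$. So the optimal values differ by at most this amount, and each pair is $2C\Vert\bx-\tilde\bx\Vert$-optimal for the other problem. Apply \eqref{eq:growth}. \done

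Let $\bm S(\U)=\pi(\br\br^T)$, with $\br$ the optimal code at $\U$, and let $\rho(\U)=\tr\bm S(\U)$. Lemma~\ref{lem:reg} gives
\begin{equation}\label{eq:radial}
\U^T\nabla G(\U)=-\lambda_1\bm S(\U).
\end{equation}
The next lemma is deterministic. For $t\ge1$ put $\De_t=\U_{t+1}-\U_t$ and $\eta_t=\tr(\bH_t^{-1}-\bH_{t+1}^{-1})$. Note that $\Vert\bH_t^{-1}-\bH_{t+1}^{-1}\Vert\le\eta_t$ and $\sum_t\eta_t\le mk/\mu$.

\begin{lem}\label{lem:steps}
For $t\ge1$,
\[
V_{t+1}\le V_t+g(\U_t;\xi_{t+1}),\qquad \De_t=-\bH_{t+1}^{-1}\nabla g(\U_t;\xi_{t+1}),\qquad \Vert\De_t\Vert_F^2\le B^2\eta_t .
\]
Also $\Vert\U_t\Vert_{\bH_t}^2=O(t)$. If $\U_1\ne\bm O$, then $\inf_{t\ge1}\Vert\U_t\Vert_F>0$.
\end{lem}

\emph{Proof of Lemma \ref{lem:steps}.}
The first two claims hold because $\U_t$ minimizes $F_t$, while $h_{t+1}$ and $g(\cdot;\xi_{t+1})$ have the same value and gradient at $\U_t$. Put $\A=\br_{t+1}\otimes\bm D_{t+1}$. Then $\bH_{t+1}-\bH_t=\A\A^T$ and $\operatorname{vec}\De_t=\bH_{t+1}^{-1}\A\bw_{t+1}$. With $\bm N=\bH_t^{-1}-\bH_{t+1}^{-1}$ we have
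\[
\bH_{t+1}^{-1}\A\A^T\bH_{t+1}^{-1}=\bm N-\bm N\bH_t\bm N\preceq\bm N,
\]
and taking traces gives the third claim. Next, $\frac12\Vert\U_t\Vert_{\bH_t}^2=F_t(\bm O)-V_t=O(t)$. Finally, $\langle\U_t,\bH_{t+1}\De_t\rangle=\lambda_1\Vert\br_{t+1}\Vert^2$, so $\Vert\U_{t+1}\Vert^2_{\bH_{t+1}}\ge\Vert\U_t\Vert^2_{\bH_t}+2\lambda_1\Vert\br_{t+1}\Vert^2$. Therefore
\[
\Vert\U_t\Vert_F^2\ge\frac{\Vert\U_1\Vert_{\bH_1}^2+2\lambda_1\sum_{\tau=2}^t\Vert\br_\tau\Vert^2}{\Vert\bH_1\Vert+C\sum_{\tau=2}^t\Vert\br_\tau\Vert^2},
\]
which is bounded away from zero if $\U_1\neq\bm O$. \done

We turn to the noise. Let $\mathsf P$ be the transition matrix and $\mathcal F_t=\sigma(\theta_\tau,\xi_\tau:\tau\le t)$. Given $\mathcal F_t$, the sample $\xi_{t+1}$ has law $\pi'_{\theta_t}$, where $\pi'_i=\sum_j\mathsf P_{ij}\pi_j\le C\pi$. The measures $\pi_i'-\pi$ have stationary mean zero. So the Poisson equation $\nu_i-\sum_j\mathsf P_{ij}\nu_j=\pi'_i-\pi$ has a solution whose components are linear combinations of the $\pi_j$. In particular $|\nu_i|\le C\pi$. For bounded $\mathcal F_t$-measurable functions $f_t$ of a sample,
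\begin{equation}\label{eq:poisson}
f_t(\xi_{t+1})-\pi f_t=\chi_{t+1}+\nu_{\theta_t}f_t-\nu_{\theta_{t+1}}f_{t+1}+\nu_{\theta_{t+1}}(f_{t+1}-f_t),
\end{equation}
where $\chi_{t+1}=f_t(\xi_{t+1})+\nu_{\theta_{t+1}}f_t-\pi f_t-\nu_{\theta_t}f_t$ is a martingale difference. It satisfies $|\chi_{t+1}|\le C\sup|f_t|$ and $\E[\chi_{t+1}^2\mid\mathcal F_t]\le C\pi f_t^2$. Put $\gamma=1/(12m)$.

\begin{lem}\label{lem:lln}
Almost surely,
\begin{equation}\label{eq:online}
\sum_{t=0}^{n-1}\big(g(\U_t;\xi_{t+1})-G(\U_t)\big)=O(n^{2/3}).
\end{equation}
Also, $\frac1t\sum_{\tau\le t}f(\xi_\tau)=\pi f+O(t^{-\gamma})$ uniformly over any family of functions that are uniformly bounded and uniformly $\frac12$-H\"older in $\bx$. In particular $G_t-G$ and $\nabla G_t-\nabla G$ are $O(t^{-\gamma})$ uniformly on $\Real^{m\times k}$.
\end{lem}

\emph{Proof of Lemma \ref{lem:lln}.}
Sum \eqref{eq:poisson} with $f_t=g(\U_t;\cdot)$. The martingale is $O(n^{2/3})$ by Azuma's inequality and Borel--Cantelli. The last terms contribute at most $C\sum_{t<n}\Vert\De_t\Vert_F=O(\sqrt n)$. This proves \eqref{eq:online}.

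For each $t$, partition the sample space into $O(t^{1/6})$ cells, each with a constant mask and diameter at most $t^{-1/(6m)}$. Apply \eqref{eq:poisson} and Azuma's inequality to the indicator of a cell. For large $t$, its empirical frequency is within $t^{-1/3}$ of its $\pi$-measure, except with probability at most $2\exp(-ct^{1/3})$. By Borel--Cantelli this eventually holds for all cells at once. The error for $f$ is then $O(t^{-1/6}+t^{-1/(12m)})$. \done

The expected loss decreases up to a convergent error, however poorly $\bH_t$ is conditioned. Put $d_t=\Vert\nabla G(\U_t)\Vert^2_{\bH_t^{-1}}$ and define $\varepsilon_t$ by
\[
G(\U_{t+1})-G(\U_t)=-d_t+\varepsilon_t,\qquad t\ge1.
\]

\begin{lem}\label{lem:descent}
Almost surely $\sum_t\varepsilon_t$ converges, $\sum_td_t<\infty$, and $G(\U_t)$ has a limit $G_\infty$. Moreover $\E|\sum_{t\ge1}\varepsilon_t|\le C\mu^{-1/2}$. Almost surely on the event $\Vert\bH_t^{-1}\Vert=O(t^{-9/10})$,
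\begin{equation}\label{eq:tail}
G(\U_n)-G_\infty=\sum_{t\ge n}d_t+O(n^{-1/4}).
\end{equation}
\end{lem}

\emph{Proof of Lemma \ref{lem:descent}.}
Put $\bq_t(\xi)=\bH_t^{-1}\nabla g(\U_t;\xi)$ and $\alpha_t=(\pi\Vert\bq_t\Vert_F^2)^{1/2}$. Let $n_0$ be the number of states of the chain. For $1\le j\le n_0$, Lemmas~\ref{lem:reg} and~\ref{lem:steps} give
\[
\Vert\bq_t(\xi_{t+j})+\De_{t+j-1}\Vert_F\le C\sum_{i=0}^{j-1}\big(\eta_{t+i}+\Vert\De_{t+i}\Vert_F\big),
\]
so $\Vert\bq_t(\xi_{t+j})\Vert_F^2\le C\sum_{i=0}^{n_0-1}\eta_{t+i}$. By irreducibility, the conditional laws of $\xi_{t+1},\dots,\xi_{t+n_0}$ given $\mathcal F_t$ sum to at least $c\pi$. Hence
\begin{equation}\label{eq:alpha}
\E\sum_t\alpha_t^2\le C\,\E\sum_t\eta_t\le C/\mu .
\end{equation}

Take $f_t=\langle\nabla G(\U_t),\bq_t\rangle$, so that $\pi f_t=d_t$ and $\pi f_t^2\le C\alpha_t^2$. Expanding $G$ at $\U_t$ and replacing $\bH_{t+1}^{-1}$ by $\bH_t^{-1}$ in $\De_t$, we get
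\[
|G(\U_{t+1})-G(\U_t)+f_t(\xi_{t+1})|\le C\eta_t .
\]
Let $\bm E_1$ and $\bm E_2(\xi)$ be the changes in $\nabla G$ and $\nabla g(\cdot;\xi)$ from $\U_t$ to $\U_{t+1}$. Both have norm at most $C\sqrt{\eta_t}$. Up to an error of at most $C\eta_t$, the difference $f_{t+1}-f_t$ equals $\langle\bm E_1,\bq_t\rangle+\langle\pi\bq_t,\bm E_2\rangle$. Thus $\pi|f_{t+1}-f_t|\le C(\alpha_t^2+\eta_t)$, and \eqref{eq:poisson} yields
\begin{equation}\label{eq:eps}
\big|\varepsilon_t+\chi_{t+1}+\nu_{\theta_t}f_t-\nu_{\theta_{t+1}}f_{t+1}\big|\le C(\alpha_t^2+\eta_t).
\end{equation}
Here $|\nu_{\theta_t}f_t|\le C\alpha_t\to0$. By \eqref{eq:alpha}, the martingale $\sum\chi_{t+1}$ has second moment at most $C/\mu$. This proves the convergence of $\sum\varepsilon_t$ and the bound on its expected modulus. Since $G\ge0$, it follows that $\sum d_t<\infty$ and that $G(\U_t)$ converges.

On the stated event, $\alpha_t^2$ and $\eta_t=\tr(\bH_t^{-1}(\bH_{t+1}-\bH_t)\bH_{t+1}^{-1})$ are $O(t^{-9/5})$. The martingale $\sum t^{1/4}\chi_{t+1}$ then has summable conditional variances, so it converges. Summation by parts gives $\sum_{t\ge n}\chi_{t+1}=O(n^{-1/4})$, and \eqref{eq:tail} follows from \eqref{eq:eps}. \done

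\emph{Proof of Theorem \ref{thm:conv}.}
(i) Consider the gap
\begin{equation}\label{eq:gap}
e_t=\widehat C_t(\U_t)-G_t(\U_t)=\frac1t\sum_{\tau\le t}\big(h_\tau(\U_t)-g(\U_t;\xi_\tau)\big)+\frac\mu{2t}\Vert\U_t-\bar\U\Vert_F^2 .
\end{equation}
All its terms are nonnegative. Lemma~\ref{lem:steps} and \eqref{eq:online} give $\limsup V_t/t\le G_\infty$, while $G_t(\U_t)\to G_\infty$. So $e_t\to0$ and $\Vert\U_t\Vert_F^2/t\to0$, and the three limits agree.

A nonnegative function $f$ with $K$-Lipschitz gradient satisfies $\Vert\nabla f\Vert^2\le2Kf$. Apply this to $\widehat C_t-G_t$ at $\U_t$, where $\nabla\widehat C_t$ vanishes. It gives $\Vert\nabla G_t(\U_t)\Vert_F^2=O(e_t)$. Since $\U_t/t=O(t^{-1/2})$,
\begin{equation}\label{eq:grad}
\nabla C_t(\U_t)=\nabla G(\U_t)+O(t^{-\gamma})=O(\zeta_t),\qquad \zeta_t:=\sqrt{e_t}+t^{-\gamma}\to0 .
\end{equation}

(ii), (iii) By \eqref{eq:radial}, Cauchy--Schwarz and Lemma~\ref{lem:steps},
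\begin{equation}\label{eq:rho}
\lambda_1^2\rho(\U_t)^2=\langle\nabla G(\U_t),\U_t\rangle^2\le d_t\Vert\U_t\Vert^2_{\bH_t}\le Ktd_t .
\end{equation}
Hence $\sum_t\rho(\U_t)^2/t<\infty$. Azuma's inequality and $\pi_i'\le C\pi$ give
\[
\Vert\bH_t\Vert\le\mu+C\sum_{\tau\le t}\Vert\br_\tau\Vert^2\le C\sum_{\tau<t}\rho(\U_\tau)+O(t^{2/3}).
\]
Therefore
\[
\sum_t\frac{\Vert\bH_t\Vert^2}{t^3}\le K+C\sum_t\frac1{t^2}\sum_{\tau<t}\rho(\U_\tau)^2<\infty .
\]
As $\Vert\bH_t\Vert$ is nondecreasing, this implies (iii). Finally $\Vert\nabla G(\U_t)\Vert_F^2\le d_t\Vert\bH_t\Vert$, so by H\"older's inequality
\[
\sum_t\frac{\Vert\nabla G(\U_t)\Vert_F^{4/3}}t\le\Big(\sum_td_t\Big)^{2/3}\Big(\sum_t\frac{\Vert\bH_t\Vert^2}{t^3}\Big)^{1/3}<\infty .
\]
With \eqref{eq:grad}, this proves (ii). \done

\section{THE EXACT RATE}
We now use further assumptions, all of them on the input.
\begin{itemize}
\item \textbf{B2:} $\Om+\lambda_2\bm L$ is nonsingular for each nonzero mask of positive probability.
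\item \textbf{B3:} Either $\pi$ has finite support, or $\lambda_3=\infty$.
\item \textbf{B4:} No proper subspace of $\Real^m$ contains $\psi(\bx)$ $\pi$-almost surely, where $\psi$ clips each entry to $[-\lambda_3,\lambda_3]$.
\end{itemize}
The graph enters through B2. If it is connected and $\lambda_2>0$, then B2 holds for every sampling scheme, even with one observed entry per vector. It also holds for fully observed data without a graph. Assumption B3 covers ratings, quantized measurements and finite data sets, and it allows any bounded law for the non-robust algorithm. It makes $G$ semialgebraic: either $G$ is a finite sum of semialgebraic functions, or it is a rational function determined by the second moments of $\bx$ on each mask. Assumption B4 is needed only in Corollary~\ref{cor}(i).

Let $G^\flat=\inf\{G(\U):\operatorname{rank}\U<k\}$, and let $\mathcal E$ be the event $G_\infty<G^\flat$.

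\begin{thm}\label{thm:rate}
Assume B1--B3.

(i) Almost surely, $C_t(\U_t)\le G_\infty+O(1/\log t)$ and $\sum_{t\ge T}t^{-1}\Vert\nabla C_t(\U_t)\Vert_F^2=O(1/\log T)$.

(ii) Almost surely on $\mathcal E$, we have $\sigma_{\min}(\U_t)^2\asymp\log t$ and, for all large $t$ and $T$,
\begin{equation}\label{eq:main}
\begin{gathered}
C_t(\U_t)-G_\infty\asymp\frac1{\log t},\qquad
\Vert\nabla C_t(\U_t)\Vert_F\ge\frac{\kappa}{(\log t)^{3/2}},\\
\sum_{t\ge T}\frac{\Vert\nabla C_t(\U_t)\Vert_F^2}t\asymp\frac1{(\log T)^2},\qquad
\min_{\sqrt T\le t\le T}\Vert\nabla C_t(\U_t)\Vert_F\asymp\frac1{(\log T)^{3/2}} .
\end{gathered}
\end{equation}
\end{thm}
The event $\mathcal E$ says that the run ends up doing better than any basis of smaller rank. For the algorithm of \cite{CACD} it can be removed from the statement, and for the anchored start it can be made likely.

\begin{cor}\label{cor}
(i) Assume B1--B4 and use the plain start, with any $k$. If $\U_0^T\psi(\bx_1)=\bm0$, then $\U_t=\bm O$ for all $t\ge1$. Otherwise, almost surely, \eqref{eq:main} holds and $\Vert\U_t\Vert_F^2\asymp\log t$.

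(ii) Assume B1 and use the anchored start with $G(\U_0)<G^\flat$. Then $\mathcal E$ has probability at least $1-C\mu^{-1/2}/(G^\flat-G(\U_0))$.
\end{cor}

Since the iterates leave every compact set, we need a gradient inequality that is valid at infinity. We use two standard facts \cite{BCR}. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, near $0^+$, a semialgebraic function $\varphi$ of one variable either vanishes identically or has a convergent Puiseux expansion. In the latter case $\varphi(h)\sim ah^q$ with $a\ne0$, and $h\varphi'(h)=(q+o(1))\varphi(h)$. In particular $h\varphi'(h)\to0$ whenever $\varphi$ is bounded.

\begin{lem}\label{lem:loj}
Let $\Phi$ be a $C^1$ semialgebraic function on $\Real^{m\times n}$, let $\ell\in\Real$ and let $\epsilon>0$. There is $K_\epsilon$ such that, whenever $|\Phi(\X)-\ell|\le1/K_\epsilon$,
\[
|\Phi(\X)-\ell|\le\epsilon\Vert\nabla\Phi(\X)\X^T\Vert_F+K_\epsilon\Vert\X^T\nabla\Phi(\X)\Vert_F .
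\]
\end{lem}
The freedom to take $\epsilon$ small is what will give the lower bounds.

\medskip
\emph{Proof of Lemma \ref{lem:loj}.}
Otherwise, for every $h>0$ there is $\X=\X(h)$ with
\[
\epsilon\Vert\nabla\Phi(\X)\X^T\Vert_F+h^{-1}\Vert\X^T\nabla\Phi(\X)\Vert_F<|\Phi(\X)-\ell|\le h .
\]
Select $\X(h)$ and a singular value decomposition of it semialgebraically. For small $h$ the rank is constant. It is positive, because $\Phi(\X(h))$ is not constant. Write the reduced decomposition as $\X=\bm P\bm\Sigma\bm W^T$. With primes denoting derivatives in $h$,
\[
h\X'=\A_1\X+\X\A_2,\qquad \A_1=h\bm P'\bm P^T,\qquad \A_2=\bm W(h\bm\Sigma^{-1}\bm\Sigma')\bm W^T+h\bm W(\bm W')^T .
\]
By the facts above, $\A_1\to\bm O$ and $\A_2$ is bounded. So $\varphi(h)=\Phi(\X(h))-\ell$ satisfies
\[
h\varphi'=\langle\nabla\Phi(\X)\X^T,\A_1\rangle+\langle\X^T\nabla\Phi(\X),\A_2\rangle=o(|\varphi|).
\]
But $0<|\varphi(h)|\le h$ forces $h\varphi'/\varphi\to q\ge1$, a contradiction. \done

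\emph{Proof of Theorem \ref{thm:rate}.}
Fix a run on which the almost sure conclusions of Section~3 hold. A sample with zero mask has optimal code and residual zero. For the other samples, B2 gives $c\bm I\preceq\M\preceq C\bm I$. Hence the optimal fit $\U\br=\M^{-1}(\Om(\bx-\bs)-\bz)$ is bounded uniformly in $\U$, and
\begin{equation}\label{eq:metric}
c\Vert\X\Vert^2_{\bH_t}\le\mu\Vert\X\Vert_F^2+\sum_{\tau\le t}\Vert\X\br_\tau\Vert^2\le C\Vert\X\Vert^2_{\bH_t}.
\end{equation}
In particular $\sum_{\tau\le t}\Vert\U_t\br_\tau\Vert^2=O(t)$.

Put $\A=\nabla G(\U_t)\U_t^T$ and $\Gamma_t=\Vert\A\Vert_F$. By \eqref{eq:metric},
\[
\Gamma_t^2=\langle\nabla G(\U_t),\A\U_t\rangle\le\sqrt{d_t}\,\Vert\A\U_t\Vert_{\bH_t}\le C\sqrt{d_t}\,\Gamma_t\Vert\U_t\Vert_{\bH_t}.
\]
Together with Lemma~\ref{lem:steps} and \eqref{eq:radial}, this gives
\begin{equation}\label{eq:Gamma}
\Gamma_t^2\le Ktd_t,\qquad \Vert\U_t^T\nabla G(\U_t)\Vert_F\le\lambda_1\rho(\U_t)\le\sqrt m\,\Gamma_t .
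\end{equation}

\emph{Step 1: the gap controls the distance to the limit.} We show that
\begin{equation}\label{eq:static}
|G(\U_t)-G_\infty|=O(\zeta_t).
\end{equation}
Write $\br(\xi),\bz(\xi)$ for the optimal code and residual at $\U_t$, and $\hat\bz_\tau$ for the residual of $(\br_\tau,\bs_\tau)$ at $\U_t$. By \eqref{eq:growth} and \eqref{eq:gap}, $\frac1t\sum_{\tau\le t}\Vert\hat\bz_\tau-\bz(\xi_\tau)\Vert^2\le Ce_t$. The equation $\nabla F_t(\U_t)=\bm O$ reads $\sum_{\tau\le t}\hat\bz_\tau\br_\tau^T=\mu(\U_t-\bar\U)$. Multiply it on the right by $\U_t^T/t$. The right side becomes $O(e_t+1/t)$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:normal}
\frac1t\sum_{\tau\le t}\bz(\xi_\tau)(\U_t\br_\tau)^T=O(\zeta_t).
\end{equation}

Suppose first that $\lambda_3=\infty$. Then $\hat\bz_\tau-\bz(\xi_\tau)=\M_\tau\U_t(\br(\xi_\tau)-\br_\tau)$, so by B2 we may replace $\br_\tau$ by $\br(\xi_\tau)$ in \eqref{eq:normal}. For nonzero masks $\bz(\U_t\br)^T=\bz(\bx-\bz)^T\M^{-1}$, which is bounded and H\"older in $\bx$. Lemma~\ref{lem:lln} therefore gives $\Gamma_t=O(\zeta_t)$. Now \eqref{eq:static} follows from \eqref{eq:Gamma} and Lemma~\ref{lem:loj} with $\Phi=G$ and $\ell=G_\infty$.

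Suppose next that $\pi$ has finitely many atoms $a$, with masses $p_a>0$. Let $\bar\br_a$ be the mean of the $\br_\tau$ with $\tau\le t$ and $\xi_\tau=a$. Let $\Y$ have columns $\by_a=\U_t\bar\br_a$, which are $O(1)$, and define $\Phi(\Y)=\sum_ap_a\phi_a(\by_a)$. By Jensen's inequality and \eqref{eq:gap},
\[
0\le\phi_a(\by_a)+\tfrac{\lambda_1}2\Vert\bar\br_a\Vert^2-g(\U_t;a)=O(e_t).
\]
So \eqref{eq:growth} gives $\bar\br_a=\br(a)+O(\zeta_t)$ and $\nabla\phi_a(\by_a)=-\bz(a)+O(\zeta_t)$. The empirical frequencies are $p_a+O(t^{-\gamma})$, so \eqref{eq:normal} becomes $\sum_ap_a\bz(a)\by_a^T=O(\zeta_t)$. Hence $\nabla\Phi(\Y)\Y^T=O(\zeta_t)$.

For any atoms $a,b$ we have $\by_b^T\bz(a)=\lambda_1\bar\br_b^T\br(a)$. Taking the trace of the last sum therefore shows that $\Vert\br(a)\Vert^2$, and so also $\Vert\bar\br_a\Vert^2$, is $O(\zeta_t)$. It follows that $\Y^T\nabla\Phi(\Y)=O(\zeta_t)$ and $\Phi(\Y)=G(\U_t)+O(\zeta_t)$. Lemma~\ref{lem:loj} again gives \eqref{eq:static}.

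\medskip
\emph{Step 2: proof of (i).} Let $v_n=\frac1n\sum_{t=0}^{n-1}G(\U_t)$. By Lemmas~\ref{lem:steps} and~\ref{lem:lln}, $V_n/n\le v_n+O(n^{-\gamma})$. So we can fix $K_0$ such that
\[
\tilde e_n:=v_n-G(\U_n)+K_0n^{-\gamma}\ge e_n+n^{-\gamma}\qquad\text{for all }n.
\]
Note that $\tilde e_n\to0$ and $\zeta_n\le2\sqrt{\tilde e_n}$. Since $v_n-v_{n+1}=(v_n-G(\U_n))/(n+1)$, we get from \eqref{eq:static}
\[
\omega_n:=\sum_{t\ge n}\frac{\tilde e_t}{t+1}=v_n-G_\infty+O(n^{-\gamma})=O(\sqrt{\tilde e_n}).
\]
Thus $\omega_{n+1}^{-1}-\omega_n^{-1}\ge(\omega_n-\omega_{n+1})/\omega_n^2\ge\kappa/(n+1)$, and $\omega_n=O(1/\log n)$. Both $G(\U_n)$ and $C_n(\U_n)$ are at most $V_n/n+O(n^{-\gamma})$; for the latter use $\mu\ge\lambda_1$ and $\U_n=O(\sqrt n)$. Hence both are at most $G_\infty+O(1/\log n)$. By \eqref{eq:grad}, the sum in (i) is $O(\omega_T)$.

\medskip
\emph{Step 3: curvature on $\mathcal E$.} From now on the run lies in $\mathcal E$ and all times are large. Then $G(\U_t)<G^\flat$, so $\U_t$ has rank $k$. For a unit vector $\bv$ in its range, $\U'=(\bm I-\bv\bv^T)\U_t$ has smaller rank. For fixed $(\br,\bs)$, the square root of the loss is $C$-Lipschitz in $\U\br$. Put $\bm R_t=\sum_{\tau\le t}\br_\tau\br_\tau^T$. Minkowski's inequality gives
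\begin{align*}
\sqrt{G_t(\U')}&\le\sqrt{V_t/t}+C\big(\bv^T\U_t\bm R_t\U_t^T\bv/t\big)^{1/2},\\
\sqrt{G(\U')}&\le\sqrt{G(\U_t)}+C\big(\bv^T\U_t\bm S(\U_t)\U_t^T\bv\big)^{1/2}.
\end{align*}
The left sides are at least $\sqrt{G^\flat}-o(1)$, uniformly in $\bv$, and the first terms on the right tend to $\sqrt{G_\infty}$. So both quadratic forms are bounded away from zero. Multiplying by $\U_t^+$ and its transpose, we obtain
\begin{equation}\label{eq:excite}
\bm R_t\succeq\kappa t(\U_t^T\U_t)^{-1},\qquad \bm S(\U_t)\succeq\kappa(\U_t^T\U_t)^{-1}.
\end{equation}

Write $\sigma_t=\sigma_{\min}(\U_t)$. The first bound and \eqref{eq:metric} give $\Vert\X\Vert_{\bH_t}^2\ge\kappa t\Vert\X\U_t^+\Vert_F^2$. The second bound and the boundedness of the optimal fit give $\rho(\U_t)\asymp\sigma_t^{-2}$. Moreover
\begin{equation}\label{eq:sandwich}
\kappa\sigma_t^{-3}\le\Vert\nabla G(\U_t)\Vert_F\le\Gamma_t/\sigma_t .
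\end{equation}
For the lower bound, evaluate the quadratic form \eqref{eq:radial} at a right singular vector for $\sigma_t$ and use \eqref{eq:excite}. The upper bound follows from $\U_t^T(\U_t^+)^T=\bm I$.

\medskip
\emph{Step 4: the singular values change slowly.} Let $n\le N\le2n$. By Lemmas~\ref{lem:steps} and~\ref{lem:lln}, and since $h_\tau\ge g(\cdot;\xi_\tau)$,
\begin{align*}
\tfrac12\Vert\U_N-\U_n\Vert_{\bH_n}^2&=F_n(\U_N)-V_n=V_N-V_n-\sum_{\tau=n+1}^Nh_\tau(\U_N)\\
&\le\sum_{t=n}^{N-1}\big(G(\U_t)-G(\U_N)\big)+O(n^{1-\gamma}).
\end{align*}
Thus $\U_N=(\bm I+\A_{n,N})\U_n$, where $\A_{n,N}=(\U_N-\U_n)\U_n^+$ satisfies
\begin{equation}\label{eq:move}
\Vert\A_{n,N}\Vert_F^2\le K\max_{n\le t\le N}\big(G(\U_t)-G(\U_N)\big)+Kn^{-\gamma}.
\end{equation}
The right side tends to zero. Between times $n$ and $N$, each singular value changes by a factor in $[1-\Vert\A_{n,N}\Vert,\,1+\Vert\A_{n,N}\Vert]$. Hence $\Vert\U_t\Vert\le t^{o(1)}$, and Step~3 gives $\Vert\bH_t^{-1}\Vert\le t^{-1+o(1)}$. So \eqref{eq:tail} applies, and $C_t(\U_t)=G(\U_t)+O(t^{-\gamma})$.

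We pass to dyadic times. Define
\[
b_j=\sum_{t\ge2^j}d_t+2^{-\gamma j},\qquad\delta_j=b_j-b_{j+1}\ge c2^{-\gamma j},\qquad\varrho_j=\sigma_{2^j}^{-2}.
\]
By \eqref{eq:tail} and Step~2, $b_j=O(1/j)$. By \eqref{eq:tail} again, the right side of \eqref{eq:move} is $O(\delta_j)$ when $n=2^j$. So $|\log(\varrho_{j+1}/\varrho_j)|\le K\sqrt{\delta_j}$, and $\sigma_t^{-2}\asymp\varrho_j$ for $2^j\le t\le2^{j+1}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:slow}
|\log(\varrho_j/\varrho_J)|\le K_1\sqrt{Jb_J}=O(1),\qquad J\le j\le2J .
\end{equation}

\emph{Step 5: the growth of $\sigma_t$.} Let $J$ run through the large powers of two, and put $\beta_J=J\varrho_J$. There is $j\in[J/2,J)$ with $\delta_j\le2b_{J/2}/J=O(J^{-2})$. By \eqref{eq:Gamma}, there is then $t\in[2^j,2^{j+1})$ with $\Gamma_t=O(1/J)$. For this $t$, \eqref{eq:slow} and \eqref{eq:Gamma} give $\varrho_J\asymp\rho(\U_t)=O(1/J)$. So $\beta_J$ is bounded above.

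For the same $t$, \eqref{eq:tail} gives $b_J\le G(\U_t)-G_\infty+O(2^{-\gamma J/2})$. Apply Lemma~\ref{lem:loj} to $G$ at $\U_t$. For each $\epsilon>0$ we obtain
\begin{equation}\label{eq:feedback}
Jb_J\le K_2\epsilon+K'_\epsilon\beta_J+o(1),
\end{equation}
with $K_2$ independent of $\epsilon$. On the other hand, \eqref{eq:slow} gives
\[
\beta_{2J}\ge2\beta_J\exp\big(-K_1\sqrt{Jb_J}\big).
\]
In particular $\beta_{2J}\ge\kappa\beta_J$ always. Fix $\epsilon$ with $K_1\sqrt{3K_2\epsilon}\le\log2$. By \eqref{eq:feedback}, for large $J$ we have $\beta_{2J}\ge\beta_J$ whenever $\beta_J\le K_2\epsilon/K'_\epsilon$. Thus $\beta_J$ can decrease only while it is above a fixed positive level, and then only by a bounded factor. So it is bounded away from zero. With \eqref{eq:slow}, we conclude that $\varrho_j\asymp1/j$, that is, $\sigma_t^2\asymp\log t$.

\medskip
\emph{Step 6: proof of (ii).} Now $\rho(\U_t)\asymp1/\log t$, so \eqref{eq:rho} gives $d_t\ge\kappa/(t\log^2t)$. Together with $b_j=O(1/j)$, this shows $\sum_{t\ge n}d_t\asymp1/\log n$. The estimate for the cost follows from \eqref{eq:tail}. The pointwise lower bound on the gradient follows from \eqref{eq:sandwich} and \eqref{eq:grad}, and it implies the other lower bounds in \eqref{eq:main}. Finally, by \eqref{eq:sandwich} and \eqref{eq:Gamma},
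\[
\sum_{t\ge T}\frac{\Vert\nabla G(\U_t)\Vert_F^2}t\le\frac K{\log T}\sum_{t\ge T}d_t=O\big((\log T)^{-2}\big).
\]
By \eqref{eq:grad} the same holds for $\nabla C_t(\U_t)$. The bound on the minimum follows, since $\sum_{\sqrt T\le t\le T}1/t\sim\frac12\log T$. \done

\emph{Proof of Corollary \ref{cor}.}
(i) Since $\nabla\phi_\xi(\bm0)=-\psi(\bx)$, the optimal code at $\U$ is zero exactly when $\U^T\psi(\bx)=\bm0$. When it is nonzero, $g(\U;\xi)<g(\bm O;\xi)$. If $\br_1=\bm0$, then $\U_1=\bm O$, and all later codes and iterates vanish.

Suppose $\br_1\ne\bm0$. The relation $\U_0^T\bz=\lambda_1\br_1$ gives $(\U_0\br_1)^T\Om_1(\bx_1-\bs_1)>0$. So $\nabla F_1(\bm O)\ne\bm O$ and $\U_1\ne\bm O$. Put $\bv=\br_1/\Vert\br_1\Vert$. If $\br_1,\dots,\br_t$ are multiples of $\bv$, then $F_t$ depends on $\U(\bm I-\bv\bv^T)$ only through the penalty. Hence $\U_t=\bm u_t\bv^T$ for some vector $\bm u_t$, and $\br_{t+1}$, which lies in the range of $\U_t^T$, is again a multiple of $\bv$. By induction, $(\bm u_t)$ is the run with $k=1$ started at $\U_0\bv$. For $t\ge1$ it has the same costs and gradient norms as $(\U_t)$. We may therefore take $k=1$, so that $G^\flat=G(\bm0)$.

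By B4, $G(\bm u)<G(\bm0)$ for every $\bm u\ne\bm0$. Rescaling the code shows that $G(a\bm u)\le G(\bm u)$ for $a\ge1$. By Lemma~\ref{lem:steps}, $\Vert\bm u_t\Vert\ge\kappa$ for all $t\ge1$. Hence $G_\infty\le\max_{\Vert\bm u\Vert=\kappa}G(\bm u)<G(\bm0)$. So the run lies in $\mathcal E$, and Theorem~\ref{thm:rate}(ii) applies.

(ii) Here $\U_1-\U_0=-\bH_1^{-1}\nabla g(\U_0;\xi_1)$ has norm at most $C/\mu$. So $G_\infty\le G(\U_0)+C/\mu+|\sum_{t\ge1}\varepsilon_t|$. Apply Lemma~\ref{lem:descent} and Markov's inequality. \done

\section{AN EXAMPLE}
The constants can be computed in the simplest case. Take $m=k=1$, $\lambda_3=\infty$, every sample equal to $1$ and observed, and the plain start with $u_0\ne0$. Then $G(u)=\lambda_1/(2(\lambda_1+u^2))$, and Lemma~\ref{lem:steps} gives
\[
u_{t+1}^2-u_t^2=2\lambda_1\frac{H_{t+1}-H_t}{H_{t+1}}+\Delta_t^2=2\lambda_1\log\frac{H_{t+1}}{H_t}+O(\eta_t).
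\]
Since $\log H_t\sim\log t$ by Step~4, we find
\[
u_t^2\sim2\lambda_1\log t,\qquad C_t(u_t)\sim\frac1{4\log t},\qquad|C_t'(u_t)|\sim\frac1{\sqrt{\lambda_1}\,(2\log t)^{3/2}} .
\]
The logarithmic rate is thus present without noise, outliers or missing entries. Its source is the scale of the basis. The penalty on the codes is paid at every sample and the penalty on the basis only once, so the cost keeps rewarding a larger basis, while the frozen codes let it grow only like $\sqrt{\log t}$.

\end{document}
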